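# About the Order of Contiguity of Density Estimates in Linear and Mixture Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—A distribution is estimated from $n$ observations, and $c_n$ new observations are drawn independently from the estimate. We ask how fast $c_n$ may grow if the new observations are to be indistinguishable from genuine ones, for every test that knows the true distribution but not the original observations. The problem is solved for mixtures of $r\to\infty$ known distributions, and for densities in a known $r$-dimensional linear space. In the worst case over either class of models, the order of $c_n$ is exactly $\max\{\sqrt n,\ n/\sqrt{r\log r}\}$. No smoothness, boundedness, or positivity is assumed. The exact worst-case order is also found for densities within a given $L_2$-distance of such a space. For models with $N\to\infty$ elements the worst-case order is only $\max\{\sqrt n,\ n/\log N\}$, so linear dimension cannot be replaced by entropy.**

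***Index Terms*—Bootstrap, contiguity, entire separation, Lewis weights, mixture models, nonparametric density estimates, synthetic data.**

## I. Introduction

The accuracy of a density estimate $f_n$ is usually measured by a divergence from the true density $f$, as in Barron *et al.* [3]. Berlinet, Vajda, and van der Meulen [4, Application 5] proposed an operational criterion. They prefer the estimate for which the product sources $f_n^{c_n}$ and $f^{c_n}$ remain contiguous for the fastest growing $c_n$. In present-day terms, $c_n$ is the amount of synthetic data that can pass for real data.

In [4] this criterion is reduced to divergences by applying a theorem of Liese and Vajda [13] to each realization of $f_n$. The reduction in effect lets the test depend on the observations from which $f_n$ was computed. Contiguity then requires a squared Hellinger error $O(1/c_n)$. On an alphabet of $r\le n$ letters, this limits $c_n$ to the order $n/r$.

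The tests in the definition given in [4], however, are functions of the $c_n$ new observations alone. We study such tests, with convergence in probability, uniformly over the model. Two classical results apply to them. The empirical distribution works in every model for $c_n=o(\sqrt n)$, by Freedman [9]. On $r$ letters it works for $c_n=o(n/\sqrt r)$, by Stam [16]; see also Diaconis and Freedman [7]. Stam's argument needs the letters to be observed, and does not apply once they have passed through a noisy channel.

We prove that a bound close to Stam's holds in every $r$-dimensional linear model, on an arbitrary sample space. One estimator achieves contiguity for all $c_n=o(n/\sqrt{r\log r})$. For example, when $r=\sqrt n$, the bounds given by divergences and by the empirical distribution stop at $\sqrt n$, while the new bound is $n^{3/4}/\sqrt{\log n}$. We also prove that no estimator does better in the worst case when $r\to\infty$ and $r\log r\le n$. The logarithm is needed already for mixtures of uniform distributions.

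The closest modern work known to us is the sample amplification of Axelrod *et al.* [1], [2]. Their tests have the same information as ours. Their output is an enlarged sample, which may contain the original one and need not be drawn independently from an estimate. Gerber and Polyanskiy [10] show that testing with simulated data can be easier than estimation. Resampling fewer than $n$ points is studied by Bickel *et al.* [5], and resampling from learned distributions, for particular statistics and processes, in [14] and [17].

Several of our tools are borrowed. The weights are a variant of the change of density of Lewis [12], and related weights stabilize least squares in Cohen and Migliorati [6]. The second-moment method and the quadratic tests come from minimax testing (Ingster and Suslina [11]). The paired alternatives in Lemma 6 are those of Paninski [15]. The idea that rare observations must be memorized appears, for classification, in Feldman [8].

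## II. The Estimators

Let $\nu$ be a probability measure on a standard Borel space, and $\mathbb F_\nu$ the set of probability densities with respect to $\nu$. Integrals are taken with respect to $\nu$, logarithms are natural, and $|\cdot|$ is the Euclidean norm. The symbol $\lesssim$ denotes inequality up to an absolute constant.

The observations $X_1,\dots,X_n$ are independent, with density $f$ and distribution $\mu$. An *estimator* $Q_n$ is a probability measure depending measurably on them, and possibly on an independent randomization.

For a finite-dimensional space $V\subset L_1(\nu)$ and $\delta,a\ge0$, consider the model

$$\mathbb F(V,\delta,a)=\Big\{f\in\mathbb F_\nu:\ f\ge a,\ \ \inf_{p\in V}\int(f-p)^2\le\delta^2\Big\}.$$

We call $\mathbb F(V,0,0)=V\cap\mathbb F_\nu$ a *linear model*. A *mixture model* consists of all convex combinations of $r$ given distributions. It is contained in a linear model of dimension at most $r$, with $\nu$ the average of the components.

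For a positive integrable function $w$, put

$$\langle g,h\rangle_w=\int\frac{gh}{w},\qquad \|g\|_w^2=\langle g,g\rangle_w .$$

*Proposition 1:* Let $1\le\dim V\le r$, let $u>0$ be integrable, and let $\kappa>0$. There exist a function $w=W(u,\kappa)\ge u$ and a basis $e=(e_1,e_2,\dots)$ of $V$, orthonormal for $\langle\cdot,\cdot\rangle_w$, such that

$$\int(w-u)\le r\kappa,\qquad |e(x)|^2\le \frac{w(x)^2}{\kappa}\quad\text{for all }x. \tag{1}$$

Given such a weight, the *projection estimate* from a block of $l$ observations is

$$\hat p(x)=\frac1l\sum_{i\in\text{block}}\frac{e(x)\cdot e(X_i)}{w(X_i)}. \tag{2}$$

Our estimator depends on $V$, on $a$, on an integer $r\ge\max\{2,\dim V\}$, and on a number $t\ge(r\log r)/n$. Put $L=4096\log r$. For $n\ge4$, let $m=2^J$ be the largest power of two with $4m\le n$. Take disjoint blocks of observations of sizes $1,2,\dots,2^J$, and two further blocks of size $m$.

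1) Put $u_0=a+t$. For $j=0,\dots,J$, let $w_j=W(u_j,L2^{-j})$. Compute the projection estimate $\hat p_j$ with weight $w_j$ from the block of size $2^j$, and put
$$u_{j+1}=\max\{\hat p_j+w_j/8,\ a+t\}.$$

2) Put $G=\{\hat p_J\ge5w_J/16\}$.

3) From the first remaining block compute the projection estimate $\hat p$ with weight $w_J$. From the second compute the empirical distribution $\mu^E$. Define
$$\tilde\mu(A)=\int_{A\cap G}\hat p_+ +\mu^E(A\setminus G). \tag{3}$$

The estimate $Q_n^*$ is $\tilde\mu$ normalized to total mass one, or $\nu$ if $\tilde\mu=0$.

The first step learns an approximate upper envelope of $f$, and the second finds where this envelope is comparable to $f$. Where the data are scarce, the Barron estimator falls back on the reference measure $\nu$. The estimator (3) falls back on the observations themselves.

## III. The Distances

Draw $c$ points independently from $Q_n$. To someone who has not seen $X_1,\dots,X_n$, their joint law is $EQ_n^c$, the expectation of the $c$-fold product measure. Put

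$$\Delta(Q_n,c;f)=\|EQ_n^c-\mu^c\|_{TV}=\sup_A|EQ_n^c(A)-\mu^c(A)|$$

and

$$\Delta_n(c;\mathbb F)=\inf_{Q_n}\sup_{f\in\mathbb F}\Delta(Q_n,c;f).$$

Both quantities are nondecreasing in $c$.

*Definition:* A sequence of families of models $\mathcal M_n$ has *order of contiguity* $\gamma_n$ if

$$\sup_{\mathbb F\in\mathcal M_n}\Delta_n(c_n;\mathbb F)\to\begin{cases}0,&\text{whenever } c_n/\gamma_n\to0,\\ 1,&\text{whenever } c_n/\gamma_n\to\infty.\end{cases}$$

The models may have different sample spaces, and the estimator knows the model.

*Application 1:* A test of $\mu^c$ against $Q_n^c$ with nonrandom acceptance region $A$ has errors $\alpha=1-\mu^c(A)$ and $\beta=Q_n^c(A)$. If $\Delta\to0$, then $\alpha+E\beta\to1$ for every sequence of tests. Hence $\alpha\to0$ forces $\beta\to1$ in probability, and $\beta\to0$ in probability forces $\alpha\to1$. This is contiguity. If $\Delta\to1$, some tests have $\alpha+E\beta\to0$, which is entire separation.

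*Application 2:* Since $Q_n^c(A)^2=Q_n^{2c}(A\times A)$, expansion of the square gives

$$\sup_A E\big(Q_n^c(A)-\mu^c(A)\big)^2\le3\,\Delta(Q_n,2c;f).$$

Thus, below the order of contiguity, resampling from the estimate consistently approximates the probability of any prescribed event, for any statistic of $c_n$ observations.

In linear models the atoms in (3) can be removed. Such a model is compact in $L_1(\nu)$. Given $c$ and $\varepsilon>0$, there is therefore a finite partition $\mathcal P$ with $c\|E_\nu(f|\mathcal P)-f\|_1\le\varepsilon$ throughout the model. By data processing, replacing $Q_n$ by the histogram $\sum_{A\in\mathcal P}Q_n(A)\nu(\cdot|A)$ increases $\Delta$ by at most $\varepsilon$.

## IV. The Results

The first theorem is a finite-sample bound whose constant does not depend on the model.

*Theorem 1:* Let $n\ge4$, $r\ge2$, $1\le\dim V\le r$, and $t\ge(r\log r)/n$. For all $f\in\mathbb F(V,\delta,a)$ and all $c\ge1$,

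$$\Delta(Q_n^*,c;f)\lesssim(cD)^{1/5},\qquad D=\sqrt{\frac tn}+\frac{\delta^2}{a+t}. \tag{4}$$

In a linear model one can take $D=\sqrt{r\log r}/n$. Our main result states that, combined with the bound $\sqrt n$, this gives the exact order.

*Theorem 2:* Let $r=r_n\to\infty$. The linear models of dimension at most $r$, and the mixture models with at most $r$ components, both have order of contiguity

$$\gamma_n=\max\Big\{\sqrt n,\ \frac{n}{\sqrt{r\log r}}\Big\}. \tag{5}$$

The dependence of (4) on the approximation error is also of the right order.

*Theorem 3:* Let $r=r_n\to\infty$, $\delta=\delta_n>0$, and $0\le a=a_n\le1/2$. The models $\mathbb F(V,\delta,a)$, with arbitrary $\nu$ and $1\le\dim V\le r$, have order of contiguity

$$\gamma_n=\max\bigg\{\sqrt n,\ \min\Big\{\frac n{\sqrt{r\log r}},\ \frac a{\delta^2}+\Big(\frac n{\delta^2}\Big)^{1/3}\Big\}\bigg\}. \tag{6}$$

The last theorem provides two comparisons. The direct half of part i) is due to Stam [16].

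*Theorem 4:*

i) If $r=r_n\to\infty$, the model of all distributions on $r$ letters has order of contiguity $\max\{\sqrt n,\ n/\sqrt r\}$.

ii) If $N=N_n\to\infty$, the models with at most $N$ elements have order of contiguity $\max\{\sqrt n,\ n/\log N\}$.

A mixture model describes the output of a known channel with $r$ inputs and an unknown input distribution. By part i) and Theorem 2, not observing the inputs costs a factor of order $\sqrt{\log r}$ for the worst channel, as long as $r\log r\le n$. By part ii), a bound on entropy alone yields nothing beyond the Hellinger rate and the empirical distribution.

*Example 1:* Suppose that for every $r$ a model lies within $L_2(\nu)$-distance $O(r^{-\sigma})$ of some $r$-dimensional space, where $\sigma>0$. Taking $r$ of order $n^{4/(4\sigma+3)}$ in (6) gives contiguity for

$$c_n=o\big(n^{(4\sigma+1)/(4\sigma+3)}/\sqrt{\log n}\big).$$

If the densities have a common positive lower bound, then $r$ of order $n^{2/(4\sigma+1)}$ gives contiguity for $c_n=o(n^{4\sigma/(4\sigma+1)}/\sqrt{\log n})$. The approximating spaces need not have localized or bounded bases.

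*Example 2:* Consider all mixtures of the normal laws $N(\theta,I_d)$ with $|\theta|\le R$, where $d$ and $R$ are fixed. Let $\nu=N(0,I_d)$, and let $V$ consist of the polynomials of degree at most $k$. The Hermite expansion gives $\delta^2\le\sum_{j>k}R^{2j}/j!$, which is at most $n^{-2}$ for some $k=O(\log n/\log\log n)$. Hence contiguity is achievable for $c_n=o(n/(\log n)^{d/2})$.

## V. Proofs of the Results

*Proof of Proposition 1:* Fix a basis of $V$, with everywhere finite versions of its elements. For any basis $g$, let $\det g$ be its determinant relative to the fixed one. Minimize

$$\int\sqrt{u^2+|g|^2}-\kappa\log|\det g|$$

over all bases. The integral dominates the norm $\int|g|$, while $\log|\det g|$ grows at most logarithmically in this norm. The objective also tends to infinity as $\det g\to0$. A minimizer $g$ therefore exists.

Put $w=\sqrt{u^2+|g|^2}$. Replace $g$ by $(I+\varepsilon A)g$ and differentiate at $\varepsilon=0$, which is permitted because $|g|$ is integrable. We obtain $\int g^TAg/w=\kappa\operatorname{tr}A$ for every matrix $A$. Thus $e=g/\sqrt\kappa$ is orthonormal. Now (1) follows from $w-u\le|g|^2/w$ and $|g|\le w$. When $u$ depends measurably on the data, the measurable selection theorem provides a measurable minimizer. □

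The theorems rest on six lemmas. In the first four, $f\in\mathbb F(V,\delta,a)$ and $b^2=\delta^2/(a+t)$.

*Lemma 1:* Let $u\ge a+t$ be nonrandom, $w=W(u,L/l)$, and $B=\int(f-w)_+$. The estimate (2) from $l$ observations can be written as

$$\hat p=f+\zeta+\rho,\qquad \zeta=\xi-v,\qquad|\zeta|\le w/16,$$

where

$$E\exp\langle\xi,g\rangle_w\le\exp(\|g\|_w^2/l)\quad\text{whenever }\|g\|_w^2\le lL, \tag{7}$$

$$E\|\xi\|_w^2\le\frac rl,\qquad E\|v\|_w^2\le\frac1{rl}, \tag{8}$$

$$E\|\rho\|_w^2\le3\Big(b^2+\frac BL+\frac1l\Big). \tag{9}$$

*Proof:* Let $\Pi$ be the orthogonal projection onto $V$ for $\langle\cdot,\cdot\rangle_w$. Then $E\hat p=\Pi f$, and $\|\Pi f-f\|_w^2\le b^2$ because $w\ge a+t$.

Put $\chi=\min\{1,w/f\}$, so that $\chi f\le w$ and $(1-\chi)f=(f-w)_+$. Insert the factor $\chi(X_i)$ in the $i$th term of (2), subtract the expectation, and call the result $\xi$. Define $\xi^\circ$ in the same way with the factor $1-\chi(X_i)$. Then $\hat p=\Pi f+\xi+\xi^\circ$. Orthonormality and (1) give

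$$E\|\xi\|_w^2\le\frac1l\int\frac{\chi^2f|e|^2}{w^2}\le\frac rl,\qquad E\|\xi^\circ\|_w^2\le\frac1l\int\frac{(1-\chi)^2f|e|^2}{w^2}\le\frac BL.$$

The variable $\langle\xi,g\rangle_w$ is the centered average of the $\psi(X_i)$, where $\psi=\chi\,\Pi g/w$. We have $E\psi(X_1)^2\le\|g\|_w^2$. By (1), also $|\psi|/l\le\|g\|_w/\sqrt{lL}\le1$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ now gives (7).

Let $\zeta$ be $\xi$ truncated to $[-w/16,w/16]$, and put $v=\xi-\zeta$. Fix $x$, and put

$$T=\frac{\xi(x)}{w(x)},\qquad \sigma^2=\frac{|e(x)|^2}{l\,w(x)^2}\le\frac1L.$$

Then $T=\langle\xi,g_x\rangle_w$ for $g_x=e(x)\cdot e/w(x)$, and $\|g_x\|_w^2=l\sigma^2$. Applying (7) to $\pm\theta g_x$ with $\theta=L/32$, we get

$$E\cosh(\theta T)-1\le e^{\theta^2\sigma^2}-1\le\theta^2\sigma^2e^{\theta^2/L}.$$

For $y,y'\ge0$ we have $\cosh(y+y')-1\ge\cosh y\,(\cosh y'-1)\ge e^yy'^2/4$. Hence

$$E(|T|-1/16)_+^2\le4\sigma^2e^{\theta^2/L-\theta/16}=4\sigma^2r^{-4}.$$

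Multiplying by $w(x)$ and integrating gives $E\|v\|_w^2\le4/(r^3l)\le1/(rl)$. Finally, $\rho=(\Pi f-f)+\xi^\circ+v$, which gives (9). □

*Lemma 2:* Let $w=w_J$ and $H=G\cap\{f<w/8\}$. Then

$$E\int(f-w)_++E\int_Hw\lesssim b^2+\frac1n,\qquad E\mu(G^c)\lesssim b^2+t. \tag{10}$$

*Proof:* Apply Lemma 1 to $\hat p_j$, conditionally on the preceding blocks. With $z_j=(|\rho_j|-w_j/16)_+\le4\rho_j^2/w_j$, we have

$$|\hat p_j-f|\le w_j/8+z_j. \tag{11}$$

Put $Z_j=\int z_j$, $B_j=\int(f-w_j)_+$, and $S_j=\int(w_j-2f)_+$. By (9),

$$EZ_j\le12b^2+\tfrac14EB_j+12\cdot2^{-j}.$$

By (11) and $a\le f$,

$$f-z_j\le u_{j+1}\le f+w_j/4+z_j+t.$$

Together with (1), this implies

$$B_{j+1}\le Z_j,\qquad S_{j+1}\le\tfrac14S_j+Z_j+t+rL2^{-j-1}.$$

Initially $B_0\le1$ and $S_0\le t+rL$. Since the contraction factor $1/4$ is less than $1/2$, iteration yields

$$EB_j+EZ_j\lesssim b^2+2^{-j},\qquad ES_j\lesssim b^2+t+rL2^{-j}.$$

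On $H$, (11) gives $5w/16\le w/4+z_J$, so that $\int_Hw\le16Z_J$. On $G^c$ it gives

$$f\le\tfrac7{16}w+z_J\le\tfrac78f+\tfrac7{16}(w-2f)_++z_J,$$

so that $\mu(G^c)\le4S_J+8Z_J$. It remains to use $2^J>n/8$ and $rL/n\lesssim t$. □

Let $\mathsf P(\lambda)$ denote the law of the Poisson process with finite intensity $\lambda$, given as a measure or as a density. We use two standard consequences of the formula for its likelihood ratio. First,

$$\|\mathsf P(\lambda)-\mathsf P(\lambda')\|_{TV}^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2. \tag{12}$$

Second, if $\ell$ and $\ell'$ are the densities of $\mathsf P(\lambda)$ and $\mathsf P(\lambda')$ with respect to $\mathsf P(\lambda_0)$, then

$$\int\ell\ell'\,d\mathsf P(\lambda_0)=\exp\int\frac{(\lambda-\lambda_0)(\lambda'-\lambda_0)}{\lambda_0}. \tag{13}$$

*Lemma 3:* If $s\ge2c$, then

$$\Delta(Q_n^*,c;f)\le\|E\mathsf P(s\tilde\mu)-\mathsf P(s\mu)\|_{TV}+4/s. \tag{14}$$

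Moreover, for every nonrandom set $A$,

$$\|E\mathsf P(s\mu^E|_A)-\mathsf P(s\mu|_A)\|_{TV}\le s^2\mu(A)/m. \tag{15}$$

*Proof:* Order the points of a process at random. Consider the event that there are at least $c$ points and that the first $c$ form an element of a given set $C$. Under $E\mathsf P(s\tilde\mu)$ its probability is at most $E(Q_n^*)^c(C)$. Under $\mathsf P(s\mu)$ it is at least $\mu^c(C)-4/s$, by Chebyshev's inequality. This proves (14).

To sample from $E\mathsf P(s\mu^E)$, draw a Poisson($s$) number of indices uniformly from the block and output the corresponding observations. Whenever an index is repeated, replace the output by a fresh point with law $\mu$. The modified process has law $\mathsf P(s\mu)$. The expected number of replacements is at most $s^2/(2m)$, and each affects $A$ with probability at most $2\mu(A)$. This proves (15). □

The next lemma is the source of the gain over divergence bounds. The centered error $\zeta$ may have squared norm of order $r/m$, but its effect on the synthetic sample is governed by $\sqrt r/m$.

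*Lemma 4:* In Lemma 1 take $l=m$. Let $G'\subset G$ be nonrandom sets with $f\ge w/8$ on $G'$. Then

$$\big\|E\mathsf P\big(s(f1_G+\zeta1_{G'})\big)-\mathsf P(sf1_G)\big\|_{TV}\lesssim(s\sqrt r/m)^{1/4}.$$

*Proof:* Put $\varepsilon=(s\sqrt r/m)^{1/2}$. We may assume $\varepsilon\le1/100$. By (8), the event

$$\mathcal E=\Big\{\|\xi\|_w^2\le\frac r{\varepsilon m},\ \ \|v\|_w^2\le\frac1{\varepsilon rm}\Big\}$$

has probability at least $1-2\varepsilon$. Let $\ell_\zeta$ be the density of $\mathsf P(s(f1_G+\zeta1_{G'}))$ with respect to $\mathsf P_0=\mathsf P(sf1_G)$. Put $\bar\ell=E(1_{\mathcal E}\ell_\zeta)$, the expectation being over the block.

Write $[g,h]=\int_{G'}gh/f$, so that $|[g,h]|\le8\|g\|_w\|h\|_w$. Let primes denote an independent copy of the block. By (13),

$$\int\bar\ell^2\,d\mathsf P_0=E\,1_{\mathcal E}1_{\mathcal E'}\exp(s[\zeta,\zeta']).$$

On $\mathcal E\cap\mathcal E'$,

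$$s[\zeta,\zeta']\le s[\xi,\xi']+\frac{24s}{\varepsilon m}\le s[\xi,\xi']+24\varepsilon.$$

Further, $s[\xi,\xi']=\langle\xi,g\rangle_w$ with $g=s\xi'1_{G'}w/f$, and $\|g\|_w^2\le64\varepsilon^3m\le\varepsilon m$ on $\mathcal E'$. Applying (7) conditionally on the primed block gives $\int\bar\ell^2d\mathsf P_0\le e^{25\varepsilon}$. Since $\int\bar\ell\,d\mathsf P_0\ge1-2\varepsilon$,

$$\int|E\ell_\zeta-1|\,d\mathsf P_0\le2\varepsilon+(e^{25\varepsilon}-1+4\varepsilon)^{1/2}\lesssim\sqrt\varepsilon.\qquad\square$$

We turn to the converses. In the next model, an estimate must either repeat itself too often or produce a point of probability zero.

*Lemma 5:* Let $r\to\infty$, $r\log r\le n$, and $c\sqrt{r\log r}/n\to\infty$. There are models $\mathbb F_n$, each consisting of mixtures of at most $r$ fixed components, with $\Delta_n(c;\mathbb F_n)\to1$. They can be chosen so that all their densities are at least $1/2$ with respect to a suitable $\nu$.

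*Proof:* Put $M=\lfloor(\log r)/10\rfloor$ and $k=\lfloor(r-1)/M\rfloor$. Take $k$ disjoint complete graphs on $M$ vertices each. Their total number of edges $K=kM(M-1)/2$ is of order $r\log r$, and $K\le n$.

The sample space consists of these edges and one extra point $*$. The components are the point mass at $*$ and, for each vertex, the uniform distribution on the edges containing it.

Put $\omega=c\sqrt K/n\to\infty$. By monotonicity in $c$ we may assume $\omega\le\log r$. Let

$$q=\omega^{-3/2}K/n,\qquad h=cq=\sqrt{K/\omega}\gtrsim\sqrt r.$$

Choose one edge $y_j$ in the $j$th graph, for each $j$. Let $\mu_y$ be the mixture that gives weight $1-q$ to $*$ and divides weight $q$ equally among the vertices lying on none of the $y_j$. An edge $x$ of the $j$th graph, viewed as a pair of vertices, then has probability

$$\mu_y(x)=\frac{q\,\#(x\setminus y_j)}{k(M-1)(M-2)}\le\frac{2q}K \tag{16}$$

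for large $n$. In particular, $\mu_y(y_j)=0$.

Let $A_y$ be the set of samples of size $c$ in which at least $h/2$ points are edges, no edge is repeated, and no $y_j$ occurs. By Chebyshev's inequality and (16),

$$\mu_y^c(A_y)\ge1-4/h-h^2/K\to1.$$

Now let the $y_j$ be independent and uniform, and fix any estimator. It suffices to show that its synthetic sample belongs to $A_y$ with probability tending to zero, uniformly over estimators.

Let $R$ be the number of the $X_i$ that are edges, so that $ER=nq$. Call an edge *exposed* if it equals some $X_i$, or if it shares exactly one vertex with $X_i$ for more than $2M$ indices $i$. Each edge has fewer than $2M$ neighbors, so at most $2R$ edges are exposed.

By (16), the $y_j$ remain independent given the observations. The posterior probability that $y_j=x$ is proportional to

$$\prod_{X_i\text{ in graph }j}\tfrac12\,\#(X_i\setminus x).$$

This product is at most one, and it is at least $4^{-M}$ if $x$ is not exposed. An unexposed edge therefore has posterior probability at least $4^{-M}M^{-2}\ge r^{-1/4}$, for large $n$.

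A synthetic sample in $A_y$ must fall under one of two cases.

1) It contains at least $h/4$ distinct unexposed edges. These meet at least $h/(4M^2)$ graphs. Given the observations, the synthetic sample is independent of $y$. Its conditional probability of avoiding all the $y_j$ is thus at most $\exp(-r^{-1/4}h/(4M^2))\to0$.

2) It contains at least $l=\lceil h/4\rceil$ exposed edges, with no repetition. Condition on the observations, on the estimate, and on which draws are exposed edges. These draws are independent and identically distributed on at most $2R$ points. By Maclaurin's inequality, the probability that the first $l$ are distinct is largest for the uniform distribution. It is therefore at most $\exp(-l(l-1)/(4R))$. This tends to zero in probability, because $h^2/(nq)=\sqrt\omega\to\infty$.

This proves the first assertion. For the second, let $U$ be the uniform distribution on all edges, which is a mixture of the components. Put $\nu=(1-\varepsilon)\delta_*+\varepsilon U$, and replace $\mu_y$ by $(1-\varepsilon)\mu_y+\varepsilon U$. The new densities are at least $1-q\ge1/2$. The value of $\Delta$ changes by at most $(n+c)\varepsilon$, which we may make tend to zero. □

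*Lemma 6:* Let $k\to\infty$, $k/n\le q\le1$, $c\sqrt k/n\to\infty$, and $(\log N)/\sqrt k\to\infty$. Put $\eta^2=\sqrt k/(nq)\le k^{-1/2}$. For $\theta\in\{-1,1\}^k$ define

$$\mu_\theta(j,\pm)=\frac q{2k}(1\pm\eta\theta_j),\quad1\le j\le k,\qquad\mu_\theta(*)=1-q.$$

Some models $\mathbb F_n$ consisting of at most $N$ of these distributions satisfy $\Delta_n(c;\mathbb F_n)\to1$.

*Proof:* Put $\omega=c\sqrt k/n$. Choose $\Lambda$ such that

$$\Lambda^2/\sqrt k\to\infty,\qquad\Lambda^2=o(\min\{k,\ \omega\sqrt k,\ \log N\}).$$

We first find a list of $N$ vectors $\theta$ such that every half-space $\{\theta:\theta\cdot x>\Lambda|x|\}$ contains less than a fraction $e^{-\Lambda^2/8}$ of the list. Draw the vectors independently and uniformly, and put $l=\lceil Ne^{-\Lambda^2/8}\rceil$, which exceeds $k$ for large $n$. If $l$ vectors lie in one such half-space, their sum $S$ has $|S|>l\Lambda$. For any fixed $l$ indices, $E\exp(|S|^2/(4l))\le2^{k/2}$. The probability of failure is therefore at most

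$$(eN/l)^l\,2^{k/2}e^{-l\Lambda^2/4}\le e^{l(2-\Lambda^2/8)}<1.$$

Fix a list with the required property.

For any distribution $Q$ on the sample space, put

$$\pi_j=Q(j,+)+Q(j,-),\qquad x_j=Q(j,+)-Q(j,-).$$

Identify $(j,\pm)$ with plus or minus the $j$th unit vector of $\mathbb R^k$, and $*$ with zero. For independent $Y_1,\dots,Y_c$ with law $Q$, let $T_1$ be the average of $\theta\cdot Y_i$. Let $T_2$ and $T_3$ be the averages of $Y_i\cdot Y_{i'}$ and $|Y_i\cdot Y_{i'}|$ over pairs $i\ne i'$. The three means are $\theta\cdot x$, $|x|^2$, and $|\pi|^2$. The variance formula for $U$-statistics gives

$$\operatorname{Var}T_1\le\frac{\sqrt k\,|\pi|}c,\qquad\operatorname{Var}T_2\le\frac{4|\pi||x|^2}c+\frac{4|\pi|^2}{c^2},\qquad\operatorname{Var}T_3\le\frac{4|\pi|^3}c+\frac{4|\pi|^2}{c^2}.$$

Put $\tau=q/\sqrt k$ and $z=\eta q/(2\Lambda)$, and define

$$A_\theta=\{T_1\ge3\eta q/4,\ \ T_2\le z^2/2,\ \ T_3\le2\tau^2\}.$$

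Our choices imply

$$c\tau\to\infty,\qquad c\eta^2q\to\infty,\qquad\eta\tau=o(z),\qquad\tau/c=o(z^2).$$

For $Q=\mu_\theta$ we have $\theta\cdot x=\eta q$, $|x|=\eta\tau$, and $|\pi|=\tau$. Hence $\mu_\theta^c(A_\theta)\to1$ by Chebyshev's inequality. The same inequality gives $Q^c(A_\theta)\to0$, uniformly in $Q$ and $\theta$, in each of the following cases:

- $|\pi|>2\tau$, by using $T_3$;
- $|\pi|\le2\tau$ and $|x|>z$, by using $T_2$;
- $|\pi|\le2\tau$ and $\theta\cdot x\le\eta q/2$, by using $T_1$.

In the remaining case $\theta\cdot x>\Lambda|x|$.

Let $\theta$ be drawn uniformly from the list. Each $\mu_\theta$ has $\chi^2$-divergence $q\eta^2$ from the distribution with $\eta=0$. The mutual information between the list index and the observations is thus at most $nq\eta^2=\sqrt k$. By Fano's inequality for list decoding, the vector $x$ of any estimator satisfies

$$P(\theta\cdot x>\Lambda|x|)\le\frac{\sqrt k+\log2}{\Lambda^2/8}\to0.$$

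So the average of $\mu_\theta^c(A_\theta)-EQ_n^c(A_\theta)$ over the list tends to one, uniformly over estimators. □

*Proof of Theorem 1:* We may assume $cD\le1$. Put $s=2c+D^{-1/5}$, so that $sD\le3$. Note that

$$b^2+1/n+\sqrt r/m\lesssim D.$$

Condition on the blocks used in steps 1) and 2). This fixes $w=w_J$, $G$, and $H$. Under both $E\mathsf P(s\tilde\mu)$ and $\mathsf P(s\mu)$, the restrictions of the process to $G$ and $G^c$ are then independent. It suffices to add the two total variation distances and average.

By (15) and (10), the contribution of $G^c$ is at most

$$s^2E\mu(G^c)/m\lesssim s^2(t+b^2)/n\lesssim(sD)^2.$$

On $G$, write $\hat p=f+\zeta+\rho$ as in Lemma 1. Put $G'=G\setminus H$ and

$$\lambda=\hat p_+1_G,\qquad\lambda_1=f1_G+\zeta1_{G'}.$$

On $G'$ we have $\lambda_1\ge w/16$ and $|\lambda-\lambda_1|\le|\rho|$. On $H$ we have $|\lambda-\lambda_1|\le w/16+|\rho|\le w+\rho^2/w$. Therefore

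$$\int(\sqrt\lambda-\sqrt{\lambda_1})^2\le16\|\rho\|_w^2+\int_Hw.$$

By (9) and (10), the unconditional expectation of the right side is $\lesssim D$. By (12) and convexity, replacing $\lambda$ with $\lambda_1$ costs $\lesssim(sD)^{1/2}$. By Lemma 4, replacing $\lambda_1$ with $f1_G$ costs $\lesssim(sD)^{1/4}$. Now (14) gives

$$\Delta(Q_n^*,c;f)\lesssim(sD)^{1/4}+1/s\lesssim(cD)^{1/5}.\qquad\square$$

*Proofs of Theorems 2–4:* In every model the empirical distribution has $\Delta\le c(c-1)/(2n)$, by the coupling used for (15). This accounts for the term $\sqrt n$ in all the direct parts.

For Theorem 2, apply Theorem 1 with $t=(r\log r)/n$. For the converse, apply Lemma 5 with $r'=\min\{r,\lfloor n/\log n\rfloor\}$ in place of $r$. Indeed, $r'\log r'\le n$, and $n/\sqrt{r'\log r'}$ has the order (5).

For Theorem 3, the choices $t=(r\log r)/n$ and $t=\max\{(r\log r)/n,\ (n\delta^4)^{1/3}\}$ give, respectively,

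$$D\le\frac{\sqrt{r\log r}}n+\frac{\delta^2}a,\qquad D\le\frac{\sqrt{r\log r}}n+2\Big(\frac{\delta^2}n\Big)^{1/3}.$$

The better of the two proves the direct part.

For the converse we may pass to subsequences on which the same term attains the minimum in (6). If it is the first term, use the last assertion of Lemma 5, again with $r'$. If it is the second, use Lemma 6 with

$$k=\lfloor n^2/(4\gamma_n^2)\rfloor,\qquad q=\max\{a,k/n\}\le1/2,\qquad N=2^k.$$

Here $k\to\infty$, because $n/\gamma_n\ge\min\{\sqrt n,\sqrt{r\log r}\}$. Let $\nu$ give mass $1/2$ to $*$ and be uniform on the other points. For large $n$, all densities of the $\mu_\theta$ are at least $q\ge a$. Let $V$ be spanned by the density corresponding to $\eta=0$. The squared $L_2(\nu)$-distance of each density from $V$ is at most

$$2q^2\eta^2=\frac{2q\sqrt k}n\le\max\Big\{\frac a{\gamma_n},\ \frac n{\gamma_n^3}\Big\}\le\delta^2.$$

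The model of Lemma 6 is thus contained in $\mathbb F(V,\delta,a)$.

For Theorem 4 i), we use Stam's inequality [16]. For an urn of $n$ balls with $r$ colors, the information divergence of $c$ draws without replacement from $c$ draws with replacement is at most

$$\frac{(r-1)c(c-1)}{2(n-1)(n-c+1)}.$$

Apply this to the urn $X_1,\dots,X_n$, use Pinsker's inequality, and average over the urn. The converse is Lemma 6 with $q=1$, $k=\min\{\lfloor(r-1)/2\rfloor,n\}$, and $N=2^k$.

For part ii), let $\hat f$ be the maximum likelihood estimate and $d^2=\int(\sqrt{\hat f}-\sqrt f)^2$. Markov's inequality for the square root of the likelihood ratio gives $P(d^2\ge\varepsilon)\le Ne^{-n\varepsilon/2}$. Hence $Ed^2\lesssim(\log N)/n$, and

$$\Delta\le E\sqrt{cd^2}\lesssim\sqrt{c(\log N)/n}.$$

Conversely, suppose $n/c=o(\min\{\sqrt n,\log N\})$. Choose $k\to\infty$ with $n/c=o(\sqrt k)$ and $\sqrt k=o(\min\{\sqrt n,\log N\})$, and apply Lemma 6 with $q=1$. □

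## VI. Conclusions

For tests that do not see the original observations, the contiguity criterion of [4] differs from accuracy in divergence. In linear and mixture models of dimension $r\to\infty$, its worst-case order is $\max\{\sqrt n,\ n/\sqrt{r\log r}\}$. The second term is attained by a weighted projection where the density can be estimated within a constant factor, combined with the empirical distribution elsewhere. The same construction gives the exact worst-case order for approximately linear models.

The converses concern the worst model of each family, and an individual model may have a larger order. The direct results hold in probability, uniformly over the model. We have not proved the almost sure version of contiguity formulated in [4].

Two further questions remain open. One is whether the approximation term in (4) can be replaced by the squared Hellinger distance from the linear model, which would remove the dependence on $\nu$. The other is whether $V$ can be selected from the data without loss of order.
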